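# Nearly Tight Bounds for Fitting Hyperplanes by Fusion and Blind Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case approximation ratio of the fusion-based estimators of Delong, Veksler and Boykov. The setting is hyperplane fitting in fixed dimension $d\ge2$, with uniform minimal samples, a fixed noise scale, and a uniform model penalty no smaller than the outlier cost. Let $N$ be the cost of rejecting all data, measured in model penalties. With a population of size $P\le2^N$ and enough samples, the ratio is
$$\tilde\Theta\Big(\min\big\{(N^d/\ln 2P)^{1/(d+1)},\ N/\ln 2P\big\}\Big).$$
For lines and polynomial populations this is $\tilde\Theta(N^{2/3})$. Keeping the best of $P$ independent runs already attains the upper bound. The lower bound allows any number of samples and any order of fusions fixed in advance, with points reassigned to their best labels after each fusion. For the original genetic algorithm with long runs and $\ln P=N^{o(1)}$, we obtain the same exponent without reassignment.

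## 1 Introduction

Delong, Veksler and Boykov [1] minimize a facility location objective for multi-model estimation by repeatedly *fusing* two labelings. Their algorithm FÜSAC draws a minimal sample, as in RANSAC [2], and fuses the resulting model into its current solution. To escape poor local minima, their variant FÜSAC-GA fuses the outputs of several runs. Both are evaluated experimentally. We ask what they can guarantee, and how far the guarantee can be improved by more time, a larger population, a different order of fusions, or a stronger fusion step.

We answer these questions for hyperplanes in $\mathbb R^d$ under uniform ('blind') sampling. Suppose there are $n$ points, each outlier costs $c$, and each model costs $\lambda\ge c$. Put $N=cn/\lambda$. Calling every point an outlier is an $N$-approximation. We show that FÜSAC achieves expected ratio $O(N^{d/(d+1)})$ on arbitrary data, and that this exponent is optimal. More generally, for $1\le P\le 2^N$ define
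$$\Gamma(N,P)=\min\Big\{\Big(\frac{N^d}{\ln 2P}\Big)^{1/(d+1)},\ \frac{N}{\ln 2P}\Big\}.\tag{1}$$
The best of $P$ independent runs, each with at least $N^2$ samples, has expected ratio $O(\Gamma\log^3N)$. Conversely, we construct an instance on which every fixed schedule of fusions with population $P$, reassigning points after each fusion, has ratio $\Omega(\Gamma/\log N)$ with high probability. This remains true if each fusion is replaced by exact minimization over all subsets of the parents' models. The greedy algorithm, given all candidates, avoids the trap.

So, as far as worst-case ratios are concerned, fusing a population gains at most logarithmic factors over keeping its best member. A polylogarithmic ratio requires a population of size $\exp(N^{1-o(1)})$. Our instances have $n=O(N\log NP)$ points and $N\le n$ always holds, so for $\ln P=N^{o(1)}$ the exponent is also $d/(d+1)$ in terms of $n$.

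Section 2 specifies the objective and the algorithms, and reviews earlier work. Section 3 constructs the hard instance and proves the lower bounds. Section 4 proves the matching guarantees, and Section 5 notes what the results leave open.

## 2 Objective $E$ and Fusion Schedules

Fix $d\ge2$. Hidden constants depend only on $d$, and $N$ is assumed sufficiently large. The data are points $\boldsymbol y^1,\dots,\boldsymbol y^n\in\mathbb R^d$, possibly with repetitions. A labeling $\boldsymbol l$ assigns to each point either a *model* (a hyperplane) or the outlier label $\oslash$. Writing $\mathcal M(\boldsymbol l)$ for the set of models used, the objective is
$$E(\boldsymbol l)=\sum_i D_i(l_i)+\lambda|\mathcal M(\boldsymbol l)|,\qquad D_i(m)=\frac{\operatorname{dist}(\boldsymbol y^i,m)^2}{2\sigma^2},\qquad D_i(\oslash)=c,\tag{2}$$
where $0<c\le\lambda$. This is the objective of [1] with fixed $\sigma$ and a uniform penalty, after subtracting the Gaussian normalizing constant from every data term. Its minimum is $E^*$, and the *ratio* of $\boldsymbol l$ is $E(\boldsymbol l)/E^*$. A *best labeling* for a set $S$ of models gives each point a cheapest label in $S\cup\{\oslash\}$, with ties broken arbitrarily.

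A *sample* is a uniformly random set of $d$ indices. Its *candidate* is a hyperplane through the sampled points. If there are several, one is chosen by any fixed rule that depends only on those points. The *proposal* of a candidate $m$ is a best labeling for $\{m\}$.

**Merges.** We treat several versions of fusion at once. Let the parents $\boldsymbol l^0,\boldsymbol l^1$ use the model sets $\mathcal M^0,\mathcal M^1$. Give each point a menu $A_i$ with $\{l_i^0,l_i^1\}\subseteq A_i\subseteq\mathcal M^0\cup\mathcal M^1\cup\{\oslash\}$. For $S\subseteq\mathcal M^0\cup\mathcal M^1$ put
$$F(S)=\sum_i\min\{D_i(m): m\in A_i\cap(S\cup\{\oslash\})\}+\lambda|S|,$$
where an empty minimum is $+\infty$. A *merge* chooses any such menus, selects a set $S$ satisfying

- **(M1)** $F(S)\le F(S')$ whenever $S'\supseteq\mathcal M^0$ or $S'\supseteq\mathcal M^1$,
- **(M2)** $F(S)\le F(S\cup\{m\})$ for every $m\in\mathcal M^0\cup\mathcal M^1$,

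and returns a best labeling $\boldsymbol l$ for $S$. We call this last step *reassignment*. It keeps all parents best labelings, as Theorem 1 of [1] assumes. The pseudo-code in [1] omits it, and Section 3.3 treats that version. By (M1),
$$E(\boldsymbol l)\le F(S)\le\min\{E(\boldsymbol l^0),E(\boldsymbol l^1)\}.\tag{3}$$

**Observation 1.** *Exact fusion, the over-penalized fusion VC-A of [1], and exact minimization over all subsets of $\mathcal M^0\cup\mathcal M^1$ all satisfy (M1) and (M2).*

*Proof.* The first and third minimize $F$, with the smallest and largest menus respectively.

For the smallest menus, the proof of Theorem 1 in [1] shows that $F(S)=\mathrm{const}+\sum_{m\in S}w_m$ for certain weights $w_m$, provided $S\cup\{\oslash\}$ meets every pair $\{l_i^0,l_i^1\}$. VC-A first selects the trivial labels: $\oslash$, those of non-positive weight, and those with $l_i^0=l_i^1=m$ for some $i$. This gives (M2). Each other label gets one copy, of weight $w_m$, for each parent that uses it. VC-A finds a minimum-weight cover of the remaining pairs by copies, and selects the corresponding labels.

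Now let $S'\supseteq\mathcal M^0$. Adding the trivial labels does not increase $F(S')$. Represent the non-trivial labels of $S'$ by their parent-0 copies if they belong to $\mathcal M^0$, and by their parent-1 copies otherwise. This is a cover that pays for no label twice, so $F(S)\le F(S')$. The case $S'\supseteq\mathcal M^1$ is symmetric. □

**Schedules.** A *schedule with population $P$* starts from $P$ all-outlier labelings and applies a finite sequence of the following operations, until one labeling remains.

```
OFFER(l)      draw a fresh sample; replace l by its merge with the proposal
JOIN(l, l')   replace l and l' by their merge
```

The sequence of operations is fixed before any sample is drawn, but the choices inside each merge may be adaptive. We measure time in samples. FÜSAC is the case $P=1$. FÜSAC-GA makes $t$ offers to each labeling (a *run*) and joins the results one after another. Parallel and hierarchical orders of fusion are also schedules.

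**Related Work on Approximating $E$.** A greedy rule gives a logarithmic ratio for facility location with non-negative costs [3]. Dumitrescu and Jiang [4] showed that the greedy ratio is $\Omega(\log n)$ even for covering points by lines. Like them, we place points incrementally to avoid unwanted incidences. An offer resembles the move of Charikar and Guha [5], which opens one facility and closes several, and which gives a constant ratio for metric costs. Our upper bound borrows their idea of summing the available gains over the models of an optimum.

Fusion moves [6] are a form of optimized crossover. The complexity of a single such step is surveyed in [7], whereas we study the whole randomized process. Friedrich *et al.* [8] showed that an unbalanced complete bipartite graph can trap a mutation-based search for vertex cover, and Oliveto *et al.* [9] showed that restarts overcome that example. The same graph underlies our instance. Our task is to make uniform sampling of geometric data enter the trap with overwhelming probability, and to prove that crossover does not get out of it. We know of no earlier approximation bounds for FÜSAC or FÜSAC-GA on hyperplane fitting.

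## 3 Our Hard Instance

The instance contains a grid that can be explained either by $r$ *rows* or by $s\gg r$ *spokes*. The rest of the data is cheap to explain, but it steers a constant fraction of all samples to the spokes. Nearly all spokes therefore appear within $\tilde O(s)$ samples, while a given row appears with probability about $(s/n)^d$ per sample. The spokes win this race for $s$ up to about $n^{d/(d+1)}$.

### 3.1 Hiding the Good Models from the Sampler

Let $N$ be an integer and $1\le P\le2^N$. Put $\beta=8^{-d}$, and choose a small constant $\delta>0$ and a large constant $C$, depending only on $d$. Set
$$K=\lceil C\ln NP\rceil,\qquad c=1,\qquad\lambda=5dK,\qquad r=2\lambda,\qquad n=\lambda N,$$
$$s=\Big\lfloor\delta\min\big\{N,\ (n^d/\ln N)^{1/(d+1)}\big\}\Big\rfloor,\qquad T=\lceil 2s\ln N/\beta\rceil.\tag{4}$$
Since $K=O(\ln N\cdot\ln2P)$, we have $(s+1)/r=\Omega(\Gamma/\log N)$. If $s<2r$, a ratio of this order holds trivially on any instance. We therefore assume $s\ge2r$.

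We first place *sites* in the plane. Take $s$ distinct lines, the *spokes*, through a site called the *hub*. Add a line called the *base*, and then $r$ lines called *rows*, each crossing all spokes. The $s$ crossings on the base are *anchor* sites, and the $rs$ crossings on the rows are *grid* sites. Choose each new line to miss all earlier sites, and so that its crossing with each spoke lies on no other line through two earlier sites. This only requires avoiding finitely many points and directions. Finally add *filler* sites on the base, one at a time, avoiding all other lines through two earlier sites. Then only spokes, rows and the base contain three or more sites.

Put $\lfloor n/4\rfloor$ points at the hub and $\lfloor n/4s\rfloor$ at each anchor, and call these sites *crowded*. Put one point at each grid site and each filler site, using enough filler sites to reach $n$ points. As $rs\le n/4$, there are at least $n/4$ filler points.

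For $d\ge3$, lift point $i$ from its site $\pi_i$ to $\boldsymbol y^i=(\pi_i,z_i)$ with generic $z_i\in\mathbb R^{d-2}$, and identify each line $\ell$ with the hyperplane $\ell\times\mathbb R^{d-2}$. For an index set $Q$, let $\rho(Q)$ be the rank of the vectors $(1,\pi_i)$, $i\in Q$. By genericity,
$$\operatorname{rank}\{(1,\boldsymbol y^i):i\in Q\}=\min\{|Q|,\ \rho(Q)+d-2\}.\tag{5}$$
In particular, the points are distinct when $d\ge3$.

There are finitely many candidates. Choose $\sigma$ so small that $D_i(m)>1$ whenever $\boldsymbol y^i$ does not lie on the candidate $m$. The rows, the base and one spoke contain all points, so
$$E^*\le\lambda(r+2).\tag{6}$$
Call a candidate a *stray* if it is not a spoke, a row or the base.

**Lemma 1.** *Apart from the points of at most one crowded site, a stray contains at most $d$ points. Moreover, a sample yields*

1. *the base with probability at least $\beta$, and any given spoke with probability at least $\beta/s$;*
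2. *some row with probability at most $r(s/n)^d$;*
3. *a stray through some grid point of a given spoke with probability at most $(2d+1)/s$.*

*Proof.* Suppose the sample $Q$ yields a stray. If $\rho(Q)=3$, then by (5) the stray contains no points outside $Q$. If $\rho(Q)=2$, it is the line through the sampled sites. If $\rho(Q)=1$, the sample spans $\{\pi\}\times\mathbb R^{d-2}$ for a crowded site $\pi$, so the stray is a line through $\pi$. A stray line contains at most two sites. At most one is crowded, because two crowded sites span a spoke or the base. This proves the first statement.

Any $d$ filler points yield the base. Any $d-1$ hub points together with an anchor point yield the spoke of that anchor. Drawing indices in turn, each draw is a filler point with probability at least $1/8$, and likewise for the hub. A given anchor has at least $n/8s$ points. This gives item 1. Item 2 holds because a row contains $s$ points.

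A line through the hub and a grid site is a spoke. So, by the cases above, a stray contains a grid point only if the sample includes that point or lies entirely at one anchor. For a given spoke these events have probability at most $dr/n\le2d/s$ and $s(4s)^{-d}\le1/s$. □

Started from the outlier label and given all candidates, the GREEDY algorithm of [1] takes the base, then a spoke, and then the rows, since each row gains $s-1>r$ points. It thus attains the right side of (6). The next lemma shows that a labeling with few rows is much worse, and that each of those rows raises the lower bound on its energy.

**Lemma 2.** *If a labeling $\boldsymbol l$ uses only candidates, and $g\le\lambda$ of them are rows, then $E(\boldsymbol l)\ge\lambda(s+g)$.*

*Proof.* Suppose $\boldsymbol l$ omits $u$ spokes and uses $j$ strays. Each omitted spoke has $r-g\ge\lambda$ grid points on no used row. At most $dj$ of all these points lie on used strays, and the others cost at least 1 each. Hence
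$$E(\boldsymbol l)\ge\lambda(s-u+g+j)+u\lambda-dj\ge\lambda(s+g).\qquad\square$$

### 3.2 Arbitrary Fusion Schedules

We show that a labeling gets close to energy $\lambda s$ before it has seen many rows. From then on, Lemma 2 and monotonicity prevent it from collecting more.

The *history* of a labeling is the set of draws that went into it. A proposal has a history of one draw, and the parents of a merge have disjoint histories. Call a set $W$ of fewer than $2T$ draws *typical* if

- (a) at most $K$ of them yield rows;
- (b) for each spoke, at most $K$ of them yield strays through its grid points;
- (c) if $|W|\ge K$, they yield the base and at least one spoke;
- (d) if $|W|\ge T$, they yield all but at most $K$ spokes.

**Lemma 3.** *In any schedule with population $P$, with probability at least $1-1/N$, every history of size less than $2T$ is typical.*

*Proof.* Fix $W$, and note that $T\le3s\ln N/\beta$. By Lemma 1 and (4), the count in (a) is binomial with mean at most
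$$2Tr(s/n)^d\le 60d\,\delta^{d+1}K/\beta.$$
Each count in (b) is binomial with mean at most $6(2d+1)\ln N/\beta$. By the choice of $\delta$ and $C$, each of these means $\mu$ is at most $K/e^2$. Each count therefore reaches $K$ with probability at most $(e\mu/K)^K\le e^{-K}$.

Condition (c) fails with probability at most $2e^{-\beta K}$. A union bound over sets of $K$ spokes shows that (d) fails with probability at most $s^Ke^{-K\beta T/s}\le(s/N^2)^K\le e^{-K}$.

Single draws are always typical. Every labeling other than a proposal lies on the path from one of the $P$ initial labelings to the output. Histories along such a path are nested, so there are at most $2TP$ distinct sets to consider. The total failure probability is at most $2TP(s+4)e^{-\beta K}\le1/N$ for large $C$. □

The main difficulty is that strays through crowded sites can be worth keeping, and a schedule may create them in many places. We must show that they do not accumulate.

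**Lemma 4.** *Suppose all histories of size less than $2T$ are typical. If $\boldsymbol l$ has a history $W$ with $T\le|W|<2T$, then $E(\boldsymbol l)\le\lambda(s+5K)$.*

*Proof.* We consider only the merges that went into $\boldsymbol l$.

*Spokes and the base are never dropped.* Call a point *private* to $m$ if $m$ is the only candidate from $W$ that contains it. By (a), (b) and Lemma 1, a spoke from $W$ has at least $r-K-dK>\lambda$ private points. The base has at least $n/4-2dT$ private filler points. Since $T\le3\delta N\ln N/\beta\le n/16d$, this is at least $n/8>\lambda$.

Suppose a parent uses a spoke or base $m$. Being a best labeling, it assigns $m$ to all these private points, so $m$ is on their menus. If $m\notin S$, each of them contributes at least 1 to $F(S)$, and adding $m$ would decrease $F$. This contradicts (M2). So $m\in S$, and the child uses $m$. By induction, each labeling under consideration uses every spoke or base in its own history.

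*Strays do not accumulate.* Let $Z$ count the rows and strays used by a labeling. Consider a merge in which one parent, say $\boldsymbol l^0$, uses the base and a spoke and has $Z(\boldsymbol l^0)\le3K$. We claim that
$$Z(\text{child})\le Z(\boldsymbol l^0)+\#\{\text{rows in }\mathcal M^1\}.\tag{7}$$
Let $J$ be the set of strays in $S\setminus\mathcal M^0$, and let $R=\mathcal M^0\setminus S$. The set $R$ consists of rows and strays, so it suffices to prove $|J|\le|R|$.

Compare $S$ with $S'=(S\setminus J)\cup R$, which contains $\mathcal M^0$. The term of point $i$ in $F(S')$ is at most $D_i(l_i^0)$. This is at most 1 for a grid point and is 0 for every other point. So the term can exceed its value in $F(S)$ only for a grid point that lies on a member of $J$, and then by at most 1. There are at most $d|J|$ such points. Now (M1) gives
$$(\lambda-d)|J|\le\lambda|R|.$$
If $|J|\ge|R|+1$, this implies $\lambda\le d(|R|+1)\le d(3K+1)<5dK$, a contradiction. This proves (7).

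*The energy of $\boldsymbol l$.* Starting at $\boldsymbol l$, move repeatedly to a parent with largest history until the history has fewer than $2K$ draws. It still has at least $K$ draws. By (c), the labeling reached uses the base and a spoke, and it has $Z<2K$.

Now follow this path back to $\boldsymbol l$. The other parents along it have disjoint histories inside $W$, so by (a) their numbers of rows sum to at most $K$. Applying (7) inductively gives $Z\le3K$ along the whole path.

By (d), $\boldsymbol l$ omits $u\le K$ spokes. It is a best labeling, so only the grid points of those spokes can have positive cost. Using $r=2\lambda$,
$$E(\boldsymbol l)\le\lambda(s-u+1+3K)+ru=\lambda(s+u+1+3K)\le\lambda(s+5K).\qquad\square$$

**Theorem 1.** *For every large integer $N$ and every $1\le P\le2^N$, there is an instance of (2) with $cn/\lambda=N$ and $n=O(N\log NP)$ points (with repetitions if $d=2$) such that the following holds. For every schedule with population $P$, with probability at least $1-1/N$, all labelings computed have ratio $\Omega(\Gamma(N,P)/\log N)$, whichever merges are used.*

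*Proof.* Assume the event of Lemma 3. We prove by induction that every labeling uses at most $5K$ rows, and has energy at most $\lambda(s+5K)$ if its history has at least $T$ draws.

For a history smaller than $2T$, both claims follow from (a) and Lemma 4. Otherwise some parent has a history of at least $T$ draws, and the energy bound follows from (3). The child uses only models of its parents, so it uses $g\le10K\le\lambda$ rows. Lemma 2 now gives
$$\lambda(s+g)\le E(\text{child})\le\lambda(s+5K),\tag{8}$$
and hence $g\le5K$. This completes the induction.

By Lemma 2 every labeling has energy at least $\lambda s$. By (6) its ratio is at least $s/(r+2)=\Omega(\Gamma/\log N)$. □

### 3.3 Distinct Points and No Reassignment

The pseudo-code of [1] ends a fusion by giving point $i$ the cheaper label in $\{l_i^0,l_i^1\}\cap(S\cup\{\oslash\})$. Inequality (3) still holds. The pseudo-code also suggests that later runs reuse the samples of the first in permuted order. For FÜSAC-GA with long runs, a different argument covers these variants and removes the repeated points from the planar instance. Its dependence on $P$ is somewhat weaker.

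**Theorem 2.** *For every large integer $N$ and every $1\le P\le2^N$, there is an instance of (2) with $cn/\lambda=N$ and $n=O(N\log NP)$ distinct points such that the following holds. Run FÜSAC-GA with population $P$ and $t\ge n$ samples per run, using exact fusion or VC-A, with or without reassignment. The runs may reuse the same samples, in orders chosen independently of the samples. With probability at least $1-1/N$, the output has ratio*
$$\Omega\Big(\min\big\{(N^d/\ln^2NP)^{1/(d+1)},\ N/\ln NP\big\}\Big).$$

*Proof.* Use the construction above, with $\ln N$ replaced by $K$ in both formulas of (4). Then $T\le n$, and $(s+1)/r$ is at least of the claimed order. We again assume $s\ge2r$.

If $d=2$, build the instance for the rule that gives a repeated pair the line in some fixed direction. After choosing $\sigma$, separate the repeated points by tiny displacements in that direction. Each sample now yields a line close to its former candidate, which we call its *type*. For small enough displacements, a model costs at most $\theta/n$ on each point that lay on its type, where $\theta=1/(s+2)$, and it costs more than 1 on every other point. If $d\ge3$, no displacement is needed and each candidate is its own type.

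Below, incidences and the words spoke, row, base and stray refer to types. Lemmas 1 and 2 remain valid, counting distinct models of the same type separately, and $E^*\le\lambda(r+2)+1$.

Every offer is an exact fusion, even under VC-A. Indeed, the only model that the parents can share is the offered one, and then they agree on some point, which makes it trivial.

Fix the current labeling of a run. Let $m$ range over the base and the $s$ spokes. Let $o_m$ be the number of outliers on $m$, let $u_m$ be the number of used models of type $m$, and put $a_m=o_m+\lambda(u_m-1)\ge-\lambda$. By Lemma 1, each stray has at most $d$ points off the base, or at most $d$ points off the first spoke. Assign each used stray to one of these two types accordingly, and let $j_m$ be the number assigned to $m$.

When a model of type $m$ is offered, one available crossover moves all points on $m$ to the new model, and moves the remaining points of the assigned strays to $\oslash$. It discards those strays and all other models of type $m$. So the energy falls by at least
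$$\gamma_m=\max\{0,\ a_m+(\lambda-d)j_m-\theta\}.$$
Every point lies on the base or on a spoke. Hence, if at most $K$ rows are used,
$$E\le\lambda(s+1+K)+\theta+\sum_m(a_m+\lambda j_m).$$
We have $a_m+(\lambda-d)j_m\le\gamma_m+\theta$. Since $\lambda\ge5d$, this also gives $dj_m\le(\gamma_m+\theta+\lambda)/4$. At most two of the $j_m$ are non-zero, and therefore
$$E\le\lambda(s+K+2)+2\sum_m\gamma_m.\tag{9}$$

Let $V_h$ be the positive part of $E-\lambda(s+K+2)$ after $h$ offers, except that $V_h=0$ once more than $K$ draws have yielded rows. By Lemma 1 and (9),
$$\mathbb E[V_{h+1}\mid\text{past}]\le V_h-\frac\beta s\sum_m\min\{\gamma_m,V_h\}\le\Big(1-\frac\beta{2s}\Big)V_h.$$
Thus $\Pr[V_T\ge1]\le ne^{-K}$. As in Lemma 3, more than $K$ of the first $T$ draws yield rows with probability at most $e^{-K}$. For large $C$ we have $P(n+1)e^{-K}\le1/N$, and this union bound needs no independence between runs.

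So with probability at least $1-1/N$, after $T$ offers every run has at most $K$ rows and energy at most $\lambda(s+5K)$. By the argument for (8), all later offers and joins preserve this energy bound and keep at most $5K$ rows. The output has energy at least $\lambda s$ by Lemma 2. □

## 4 Matching Guarantees for Fusion with Random Sampling

We now consider arbitrary instances of (2), with no assumption on the noise or on the positions of the points. The proofs use only (M1), inequality (3), and the fact that no point ever costs more than $c$. They therefore apply to all merges, and also to fusion without reassignment.

Let $q=d+1$, and let $\boldsymbol l^*$ be an optimum with $k$ models. If $k=0$ the initial labeling is optimal, so assume $k\ge1$. In the proofs we rescale the energy so that $\lambda=1$. Then $c\le1$ and $k\le E^*\le cn=N$.

We group the points that the current labeling $\boldsymbol l$ explains much worse than $\boldsymbol l^*$ does. Put $\tau_j=c2^{-j}$. For each $m^*\in\mathcal M(\boldsymbol l^*)$ and each *level* $j\ge0$, define the *class*
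$$B=\big\{i:\ l_i^*=m^*,\ \ \tau_j\le D_i(l_i)<2\tau_j,\ \ D_i(m^*)\le\tau_j/2q^2\big\}.$$
Its *mass* is $x=|B|\tau_j$, and it is *large* if $x\ge8q$. Let $X(\boldsymbol l)$ be the total mass of the large classes. The other classes have total mass at most
$$H=\sum_{j\ge0}\min\{8qk,\ N2^{-j}\}.$$
We have $H=O(k\log N)$. The inequality $\min\{a,b\}\le a^{1/q}b^{d/q}$ also gives $H=O((kN)^{d/q})$. A point in no class satisfies $D_i(l_i)\le4q^2D_i(l_i^*)$, so
$$E(\boldsymbol l)\le|\mathcal M(\boldsymbol l)|+4q^2E^*+2H+2X(\boldsymbol l).\tag{10}$$

The next lemma combines two standard devices: leaving one point out of a random subset [10], and interpolating with coefficients of modulus at most one [11].

**Lemma 5.** *Let $B$ be a large class of level $j$ and mass $x$. With probability at least $\frac1{2q}(x2^j/2N)^d$, the next sample lies in $B$ and its offer lowers the energy by at least $x/8q$.*

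*Proof.* We have $|B|\ge8q$ and $|B|/n=x2^j/N$. So the sample lies in $B$ with probability at least $(x2^j/2N)^d$. Condition on this event, and let $\Delta$ be the largest distance from a point of $B$ to $m^*$.

The projections of any $d+1$ points of $B$ onto $m^*$ are affinely dependent. Solve a dependence for the point whose coefficient has largest modulus. This writes its projection as an affine combination of the other $d$ projections, with coefficients in $[-1,1]$. The point itself is then within $q\Delta$ of the same combination of the other $d$ points, and hence within $q\Delta$ of every hyperplane through them.

By symmetry, a random unsampled point of $B$ is within $q\Delta$ of the candidate $m$ with probability at least $1/q$. The number of points of $B$ within this distance therefore has mean at least $|B|/q$. It never exceeds $|B|$, so it is at least $|B|/2q$ with probability at least $1/2q$.

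Each such point has $D_i(m)\le\tau_j/2<c$, so the proposal labels it $m$. Applying (M1) with $S'=\mathcal M(\boldsymbol l)\cup\{m\}$, the energy falls by at least $x/4q-1\ge x/8q$. □

**Theorem 3.** *Suppose an instance of (2) has an optimum with $k\ge1$ models. After at least $(kN)^{d/(d+1)}$ samples, the expected energy of FÜSAC is at most*
$$4(d+1)^2E^*+O\big(\lambda(kN)^{d/(d+1)}\big).$$
*In particular, its expected ratio is $O\big((N^d/k)^{1/(d+1)}\big)$.*

*Proof.* Put $U=(kN)^{d/q}$. The classes are disjoint and the energy never rises. So by Lemma 5, one offer lowers the expected energy by $\Omega(N^{-d}\sum x^q2^{jd})$, where the sum is over the large classes. Each level has at most $k$ classes, so Hölder's inequality gives
$$X\le\Big(\sum x^q2^{jd}\Big)^{1/q}\Big(\sum2^{-j}\Big)^{d/q}\le\Big(\sum x^q2^{jd}\Big)^{1/q}(2k)^{d/q}.$$
The expected decrease is therefore $\Omega((X/U)^q)$.

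Let $t_0=\lceil U\rceil$ and $\Lambda_0=t_0+4q^2E^*+2H$. During the first $t_0$ offers at most $t_0$ models are used, so (10) gives $2X\ge E-\Lambda_0$. Let $v_h$ be the expectation of $E-\Lambda_0$ after $h$ offers. If $v_{t_0}\le0$ we are done. Otherwise $v_h>0$ for all $h\le t_0$, and Jensen's inequality gives
$$v_{h+1}\le v_h(1-\alpha v_h^d)\quad\text{for }h<t_0,\qquad\text{where }\alpha=\Omega(U^{-q}).$$
Since $(1-z)^{-d}\ge1+dz$ for $0\le z<1$, it follows that $v_{h+1}^{-d}\ge v_h^{-d}+d\alpha$. Hence $v_{t_0}\le(d\alpha t_0)^{-1/d}=O(U)$. Later offers cannot raise the energy. The ratio follows from $E^*\ge k$ and $k\le N$. □

This guarantee is weakest when $k$ is small. But then a short sequence of lucky samples suffices, and a large population is likely to contain one.

**Theorem 4.** *Let $1\le P\le2^N$. On any instance of (2), the best of $P$ independent runs of FÜSAC, each with at least $N^2$ samples, has expected ratio $O(\Gamma(N,P)\log^3N)$. The same holds for FÜSAC-GA built from these runs.*

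*Proof.* By (3) it suffices to treat the best run. A class of level $j$ has mass at most $N2^{-j}$, so there are at most $k\log_2N$ large classes. If $X>0$, apply Lemma 5 to one of greatest mass. With probability at least $N^{-d}$, the next offer lowers the energy by at least $X/(8qk\log_2N)$.

Let $t_1=\lceil16qk\log_2N\cdot\ln N\rceil$, which is at most $N^2$, and let
$$\Lambda_1=t_1+4q^2E^*+2H=O(E^*\log^2N).$$
By (10), during the first $t_1$ offers each such success multiplies a positive value of $E-\Lambda_1$ by at most $1-1/(16qk\log_2N)$. The initial energy is $N$. So a run reaches energy at most $\Lambda_1+1$ with probability at least $N^{-dt_1}$.

If $P\ge N^{dt_1+1}$, all runs fail with probability at most $e^{-N}$. The ratio never exceeds $N$, so its expectation is $O(\log^2N)$. This suffices because $\Gamma\ge1$.

Otherwise $\ln2P=O(k\log^3N)$. The ratio is always at most $N/k$, and its expectation is $O((N^d/k)^{1/q})$ by Theorem 3. The smaller of these two bounds is $O(\Gamma\log^3N)$. □

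## 5 Conclusion

Theorems 1 and 4 place the worst-case ratio of FÜSAC-GA, with reassignment and long independent runs, between $\Omega(\Gamma/\log N)$ and $O(\Gamma\log^3N)$. No other fixed schedule with the same population improves it by more than logarithmic factors, even with an exact solver over the parents' models. These are worst-case statements, and they are consistent with the good experimental results of [1].

The lower bounds depend on blind sampling and on an order of fusions that ignores what was sampled. They do not cover guided sampling, selection of parents by energy, or re-estimation of model parameters. GREEDY escapes our instance by comparing all candidates before it commits to one. It remains open how much of that adaptivity a progressive method needs in order to reach a polylogarithmic ratio.

## References

1. Delong, A., Veksler, O., Boykov, Y.: Fast Fusion Moves for Multi-model Estimation. In: ECCV 2012, Part I. LNCS, vol. 7572, pp. 370–384. Springer (2012)
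2. Fischler, M.A., Bolles, R.C.: Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. Comm. ACM 24, 381–395 (1981)
3. Hochbaum, D.S.: Heuristics for the fixed cost median problem. Mathematical Programming 22 (1982)
4. Dumitrescu, A., Jiang, M.: On the approximability of covering points by lines and related problems. arXiv:1312.2549 (2013)
5. Charikar, M., Guha, S.: Improved combinatorial algorithms for facility location problems. SIAM Journal on Computing 34 (2005)
6. Lempitsky, V., Rother, C., Roth, S., Blake, A.: Fusion moves for Markov random field optimization. IEEE Transactions on Pattern Analysis and Machine Intelligence 32 (2010)
7. Eremeev, A.V., Kovalenko, J.V.: Optimal Recombination in Genetic Algorithms. arXiv:1307.5519 (2013)
8. Friedrich, T., He, J., Hebbinghaus, N., Neumann, F., Witt, C.: Approximating covering problems by randomized search heuristics using multi-objective models. Evolutionary Computation 18 (2010)
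9. Oliveto, P.S., He, J., Yao, X.: Analysis of the (1+1)-EA for finding approximate solutions to vertex cover problems. IEEE Transactions on Evolutionary Computation 13 (2009)
10. Gärtner, B., Welzl, E.: A simple sampling lemma: analysis and applications in geometric optimization. Discrete & Computational Geometry 25 (2001)
11. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemporary Mathematics 280 (2001)
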